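# Additive complexity bounds for convex simulation optimization of coherent risk measures with common random numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulation evaluations are needed to minimize a risk measure when only output values are observed and random number streams can be reused. Suppose that the sample paths are convex and 1-Lipschitz, with values in $[0,1]$ on a convex subset of the unit ball of $\mathbb R^d$. For every law-invariant coherent risk measure, an $\varepsilon$-optimal solution can be found at a cost that is the sum of two terms. The first is $O(d/\varepsilon^2)$, the cost of optimizing a mean. The second is, up to logarithmic factors, the cost of estimating the risk of one $[0,1]$-valued variable to accuracy of order $\varepsilon$. The second term is necessary in every dimension, and the first is necessary in high dimension. For conditional value-at-risk (CVaR) with tail probability $\alpha$ and small $\varepsilon$, the complexity is $\Theta((d+1/\alpha)/\varepsilon^2)$ in every dimension. Methods that fix the number of evaluations of a stream in advance need $\Omega(d/(\alpha\varepsilon^2))$. Up to a squared logarithm, the CVaR bound extends to nonconvex Lipschitz sample paths, provided that the CVaR itself is convex.

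**Keywords:** Simulation optimization; coherent risk measures; common random numbers; stochastic approximation; oracle complexity

## 1. Introduction

Risk-averse optimization of a simulation model is expensive for two reasons. A gradient with $d$ components has to be recovered from scalar outputs, and the objective may depend mostly on a small fraction of the runs. Hu *et al.* (2025) address both difficulties for CVaR. They couple a quantile recursion with a simultaneous perturbation (SP) gradient estimator (Spall, 1992), using three evaluations per iteration. For smooth, strongly convex problems they bound the solution error after $k$ iterations by $O(k^{-2/7})$. Related schemes for distortion risk measures are developed by Jiang *et al.* (2025) and Cao *et al.* (2026).

In most of the test cases of Hu *et al.* (2025), the best method is a variant that uses common random numbers (CRN). Their analysis does not quantify this gain. In this article, we ask how much CRN can achieve, and how the answer depends on the dimension and on the risk measure.

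Each difficulty has been studied separately. For a mean, CRN accelerate SP methods (Kleinman *et al.*, 1999), and the optimal cost for convex Lipschitz paths is of order $d/\varepsilon^2$ (Duchi *et al.*, 2015; Shamir, 2017). When path gradients are available, Levy *et al.* (2020) show that CVaR with tail probability $\alpha$ costs $1/(\alpha\varepsilon^2)$ up to logarithms. For the risk measure defined by a $\chi^2$ ball, their upper bound scales as $\varepsilon^{-3}$ and their lower bound as $\varepsilon^{-2}$. Replacing gradients by finite differences in such methods multiplies their cost by $d$.

We show that this multiplication can be avoided for every law-invariant coherent risk measure. Let $n(\varepsilon)$ be the sample size, defined in Section 2, that governs the estimation of the risk of one $[0,1]$-valued variable. For bounded, convex, Lipschitz paths, our algorithm uses

$$O(d/\varepsilon^2)+\tilde O\big(n(\varepsilon/240)\big)$$

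evaluations, where $\tilde O$ hides logarithms that do not involve $d$. If subgradients are available, the first term is replaced by $O(\varepsilon^{-2})$ subgradient calls. To our knowledge, this dimension-free result is itself new for general coherent risk measures. For the $\chi^2$ ball it gives $\varepsilon^{-2}$ up to logarithms.

Our lower bounds show that $\Omega(n(5\varepsilon))$ streams are always needed. The term $d/\varepsilon^2$ is needed when $d\ge 2\varepsilon^{-2}\log(2n(\varepsilon))$. For CVaR there is neither a logarithmic gap nor a restriction on $d$. If each stream may be evaluated at most $m\ge3$ times, the complexity for small $\varepsilon$ is

$$\Theta\left(\frac1{\varepsilon^2}\Big(d+\frac1\alpha+\frac d{m\alpha}\Big)\right).$$

Thus a three-evaluation scheme loses a factor of order $\min\{d,1/\alpha\}$ in the worst case.

The algorithm evaluates each stream once, and then perturbs it in a number of directions proportional to its current risk weight. The main difficulty is that these weights come from running quantile estimates, which need not be accurate, so their variance has no useful a priori bound. We control it by comparing the estimates with a shifted version of the optimal quantile curve. The shift produces a negative term that cancels the variance terms of all the recursions together.

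Several ingredients come from earlier work. Concentrating effort on tail scenarios appears in nested simulation (Lan *et al.*, 2010) and in optimization over finite scenario sets (Curi *et al.*, 2020; Carmon and Hausler, 2022; Asness *et al.*, 2026). Our recursions are a form of saddle-point mirror descent (Nemirovski *et al.*, 2009). They use a weighted entropy as in Bubeck *et al.* (2019), and write a monotone vector as a mixture of steps as in Kotłowski *et al.* (2016). The lower bound adapts the Gaussian linear models of Duchi *et al.* (2015) to bounded paths and unrestricted reuse of streams. The scalar estimation problem for divergence-based risk measures is studied by Li (2026).

Section 2 states the problem, and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats CVaR with nonconvex sample paths, including maximization, and Section 6 concludes.

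## 2. Problem setting

Let $h(\theta,X)$ be the output of a simulation model, where $\theta\in\mathbb R^d$ is the decision and $X$ is a random number stream whose law does not depend on $\theta$. The feasible region $\Theta$ is a known compact convex subset of the Euclidean unit ball.

An algorithm has access to i.i.d. streams $X_1,X_2,\dots$. In one *evaluation*, it chooses an index $i$ and a point $\theta\in\mathbb R^d$, and observes the exact value $h(\theta,X_i)$ and nothing else. Its choices may be adaptive and randomized. We call an algorithm *preassigned* if it fixes the number of evaluations of each stream before observing any value from that stream. The usual SP and finite-difference methods, with or without CRN, are preassigned.

**Assumptions:**

**A1:** *For every $x$, $h(\cdot,x)$ is 1-Lipschitz on $\mathbb R^d$, and $E|h(0,X)|<\infty$.*

**A2:** *For every $x$, $h(\cdot,x)$ is convex and takes values in $[0,1]$ on $\Theta$.*

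The unit constants fix the scale. Neither assumption requires differentiable paths or an output density. Parameters of the input distributions are allowed whenever generating the inputs from $X$ gives paths with these properties.

For a tail probability $\alpha\in(0,1]$, CVaR is given by (Rockafellar and Uryasev, 2000)

$$\mathrm{CVaR}_\alpha(Y)=\min_q\big\{q+E(Y-q)_+/\alpha\big\}.\tag{1}$$

Every law-invariant coherent risk measure on the bounded variables of an atomless probability space has the form

$$\rho(Y)=\sup_{\mu\in\mathcal M}\int_{(0,1]}\mathrm{CVaR}_\alpha(Y)\,\mu(d\alpha)\tag{2}$$

for a set $\mathcal M$ of probability measures (Kusuoka, 2001; Jouini *et al.*, 2006). We take $\rho$ to be known and seek to minimize $f(\theta)=\rho(h(\theta,X))$ over $\Theta$.

For $3\le m\le\infty$, let $N(\rho,d,m,\varepsilon)$ be the smallest evaluation budget with the following property. For every $\Theta$, some algorithm within this budget evaluates each stream at most $m$ times and, for every model satisfying A1–A2, returns $\hat\theta\in\Theta$ with

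$$P\big(f(\hat\theta)\le\min\nolimits_\Theta f+\varepsilon\big)\ge0.9.$$

Throughout, $C$ and $c_0$ denote positive absolute constants that may change from line to line.

The risk measure enters our bounds only through its values on coins. Let $G(p)$ be the risk of a Bernoulli($p$) variable, and for $0<\varepsilon\le1$ define

$$n(\varepsilon)=\sup\left\{\frac{G(p)^2}{p\,\varepsilon^2}:\ 0<p\le1,\ G(p)\ge\varepsilon\right\}.$$

Taking $p=1$ shows that $n(\varepsilon)\ge\varepsilon^{-2}$. When $n=n(\varepsilon)$ is finite, the definition gives

$$G(p)\le\varepsilon\max\{1,\sqrt{np}\},\qquad 0\le p\le1.\tag{3}$$

Some examples follow.

| Risk measure | $n(\varepsilon)$ |
|---|---|
| $\mathrm{CVaR}_\alpha$ | $1/(\alpha\varepsilon^2)$ |
| Worst mean over a $\chi^2$ ball of radius $r$ | $(1+r)/\varepsilon^2$ |
| Distortion $u\mapsto u^a$, $0<a\le1$ | $\varepsilon^{-\max\{2,1/a\}}$ |

The next lemma identifies $n$ as the cost of scalar estimation.

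**Lemma 2.1.** *(i) Suppose that $n=n(\varepsilon)<\infty$ and $Y\in[0,1]$. The risk of the empirical law of $\lceil n\rceil$ observations estimates $\rho(Y)$ with mean absolute error at most $3\varepsilon$.*

*(ii) Suppose that $G(p)\ge5\varepsilon$. There are $p',p''$ with $G(p'')-G(p')\ge5\varepsilon$ such that testing Bernoulli($p'$) against Bernoulli($p''$), with both error probabilities at most $0.1$, requires $c_0G(p)^2/(p\varepsilon^2)$ observations.*

*Proof.* (i) Let $S$ be the survival function of $Y$ and $\hat S$ its empirical version. Then $\rho(Y)=\sup_\mu\int_0^1g_\mu(S(y))\,dy$, where $g_\mu(u)=\int\min\{u/\alpha,1\}\,\mu(d\alpha)$ is concave and at most $G(u)$. By (3), $g_\mu(1/n)\le\varepsilon$, and $g_\mu'(u)\le g_\mu(u)/u\le\varepsilon\sqrt{n/u}$ for almost every $u\ge1/n$. Hence

$$|g_\mu(u)-g_\mu(v)|\le\varepsilon+2\varepsilon\sqrt n\,|\sqrt u-\sqrt v|$$

for every $\mu$. The claim follows because $E|\hat S(y)^{1/2}-S(y)^{1/2}|\le n^{-1/2}$.

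(ii) Write $p=\sin^2\phi$ with $\phi\in(0,\pi/2]$. Let $k=\lfloor G(p)/(5\varepsilon)\rfloor$ and $p_j=\sin^2(j\phi/k)$ for $0\le j\le k$. Some consecutive pair satisfies $G(p_{j+1})-G(p_j)\ge5\varepsilon$. For this pair, the Hellinger affinity of $N$ observations is $\cos^N(\phi/k)\ge1-N\phi^2/(2k^2)$. A test with the stated errors forces the affinity to be at most $0.6$. Therefore $N\ge0.8k^2/\phi^2$. ■

## 3. A value-weighted simultaneous perturbation method

For $c>0$, let $h_c(\theta,x)$ be the average of $h(\cdot,x)$ over the ball of radius $c$ around $\theta$. For $u$ uniform on the unit sphere, consider the SP quotient

$$\Delta=\frac d{2c}\big(h(\theta+cu,x)-h(\theta-cu,x)\big)u.$$

We need to estimate $W\nabla h_c(\theta,x)$, where $W$ is a weight already computed from observed values. Fix a sampling rate $\kappa>0$ and let $M=\lfloor(m-1)/2\rfloor$. Put $\ell=\min\{\kappa d|W|,M\}$, and round $\ell$ randomly to an adjacent integer $J$ with $EJ=\ell$. Using independent directions on the same stream, set

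$$D=\frac W\ell\sum_{j=1}^J\Delta_j,\tag{4}$$

with $D=0$ if $W=0$.

**Lemma 3.1.** *Suppose that A1 holds, and fix $\theta$, $x$ and $W$. The estimator (4) uses at most $m-1$ evaluations, and at most $2\kappa d|W|$ on average. Moreover,*

$$ED=W\nabla h_c(\theta,x),\qquad E\|D-ED\|^2\le\frac{2|W|}\kappa+\frac{2dW^2}M.$$

*Proof.* The divergence theorem gives $E\Delta=\nabla h_c(\theta,x)$. The function $u\mapsto(h(\theta+cu,x)-h(\theta-cu,x))/(2c)$ is odd and 1-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere bounds its second moment by $1/(d-1)$. Thus $E\|\Delta\|^2\le2d$, which also holds for $d=1$ (cf. Shamir, 2017). Since $\operatorname{Var}J\le\ell$, the variance of $D$ is at most $(W^2/\ell)E\|\Delta\|^2\le2dW^2/\ell$. The number of evaluations is $2J$. ■

We next reduce (2) to finitely many tail probabilities. Consider risk measures of the form

$$\tilde\rho(Y)=\max_{\mu\in\tilde{\mathcal M}}\sum_{k=1}^K\mu_k\mathrm{CVaR}_{\alpha_k}(Y),\tag{5}$$

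where $0<\alpha_1<\dots<\alpha_K\le1$ and $\tilde{\mathcal M}$ is a closed convex set of probability vectors. We require a number $A$ such that

$$\sum_k\mu_k\alpha_k^{-1/2}\le A\quad\text{for all }\mu\in\tilde{\mathcal M},\qquad A\sqrt{\alpha_1}\ge\varepsilon.\tag{6}$$

Necessarily $A\ge1$. CVaR already has this form, with $K=1$ and $A=\alpha^{-1/2}$.

**Lemma 3.2.** *Let $\varepsilon\le1/2$ and $n=n(\varepsilon)<\infty$. There is a risk measure (5) satisfying (6) with*

$$K\le2+2\varepsilon^{-1}\log n,\qquad A=\varepsilon\sqrt n\,\big(1+\log(1/\varepsilon)\big),$$

*such that $0\le\rho(Y)-\tilde\rho(Y)\le2\varepsilon$ for all $Y\in[0,1]$.*

*Proof.* Let $\alpha_k=\min\{1,(1+\varepsilon)^{k-1}/n\}$, stopping when the value 1 is reached. For each $\mu\in\mathcal M$, round every level up to the grid. Let $\tilde{\mathcal M}$ be the closed convex hull of the resulting vectors.

For $\alpha\le\alpha'$ we have $\mathrm{CVaR}_{\alpha'}(Y)\le\mathrm{CVaR}_\alpha(Y)\le(\alpha'/\alpha)\mathrm{CVaR}_{\alpha'}(Y)$. Rounding the levels above $1/n$ therefore loses at most $\varepsilon$. Also $\mu((0,p])\le G(p)$, so by (3) the remaining levels have mass at most $\varepsilon$. This proves the approximation bound. Finally,

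$$\int\max\{\alpha,1/n\}^{-1/2}\mu(d\alpha)\le1+\frac12\int_{1/n}^1\min\{1,\varepsilon\sqrt{np}\}\,p^{-3/2}\,dp=A,$$

and $A\sqrt{\alpha_1}\ge\varepsilon$. ■

We can now describe the algorithm for (5). Discard any level that has zero weight throughout $\tilde{\mathcal M}$. For $\mu\in\tilde{\mathcal M}$, put

$$\nu_k(\mu)=\frac{\mu_k}{A\sqrt{\alpha_k}},\qquad\Psi(\mu)=\sum_k\nu_k(\mu)\log\nu_k(\mu),$$

and let $B_\Psi$ be the Bregman divergence of $\Psi$. By (6), $\sum_k\nu_k(\mu)\le1$. With $\Lambda=1+\log K$, the parameters are

$$T=\left\lceil\frac{A^2}{\varepsilon^2}\Big(20\Lambda+\frac{2d}M\Big)\right\rceil,\quad\gamma=\frac\varepsilon{4A^2},\quad\beta=\frac1{\varepsilon T},\quad\kappa=\frac1{\varepsilon^2T},\quad c=\varepsilon.\tag{7}$$

The state consists of a decision $\theta_t$, a vector $\mu_t\in\tilde{\mathcal M}$, and a probability vector $\pi_t$ on $\{0,\dots,K\}$. The last of these encodes the nonincreasing quantile estimates $q_{t,k}=3\sum_{j\ge k}\pi_{t,j}$. Initially, $\theta_1\in\Theta$ is arbitrary, $\pi_1$ is uniform, and $\mu_1$ minimizes $\Psi$.

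At iteration $t$, evaluate $Y_t=h(\theta_t,X_t)$ on a new stream. With $I_{t,k}=I\{Y_t>q_{t,k}\}$, compute

$$R_{t,k}=q_{t,k}+\frac{(Y_t-q_{t,k})I_{t,k}}{\alpha_k},\qquad a_{t,k}=\mu_{t,k}\Big(1-\frac{I_{t,k}}{\alpha_k}\Big),\qquad W_t=\sum_k\frac{\mu_{t,k}I_{t,k}}{\alpha_k}.$$

Let $D_t$ be the estimator (4) at $(\theta_t,X_t)$ with weight $W_t$. Writing $\Pi_\Theta$ for the Euclidean projection, update

$$\theta_{t+1}=\Pi_\Theta(\theta_t-\beta D_t),\tag{8}$$

$$\pi_{t+1,j}\propto\pi_{t,j}\exp\Big(-\gamma\sum_{k\le j}a_{t,k}\Big),\tag{9}$$

$$\mu_{t+1}=\arg\max_{\mu\in\tilde{\mathcal M}}\big\{\gamma\langle\mu,R_t\rangle-B_\Psi(\mu,\mu_t)\big\}.\tag{10}$$

The output is $\bar\theta=T^{-1}\sum_{t=1}^T\theta_t$. Step (10) is a convex program in $K$ variables and uses no simulation. For CVaR it disappears, and (9) becomes a scalar quantile recursion.

## 4. Complexity analysis

### 4.1. Upper bounds

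Let $\tilde f(\theta)=\tilde\rho(h(\theta,X))$, let $\theta^*$ minimize $\tilde f$ on $\Theta$, and put $Y_t^*=h(\theta^*,X_t)$. Sums over $t$ run from 1 to $T$. We express the second-order terms of all three recursions through

$$V_t=A\sum_k\mu_{t,k}I_{t,k}\alpha_k^{-3/2}.$$

The Cauchy–Schwarz inequality and (6) give $W_t^2\le V_t$.

**Lemma 4.1.** *Suppose that A1, A2 and (6) hold. Then*

$$E\sum_tW_t(Y_t-Y_t^*)\le\frac2\beta+E\sum_t\Big[2\varepsilon W_t+\beta\Big(\frac12+\frac dM\Big)V_t\Big].\tag{11}$$

*For every nonincreasing $q\in[0,3]^K$,*

$$\sum_t\langle a_t,q_t-q\rangle\le\frac{3\Lambda}\gamma+\gamma\sum_t(1+V_t).\tag{12}$$

*Finally,*

$$T\,E\tilde f(\bar\theta)\le E\sum_t\langle\mu_t,R_t\rangle+\frac{2\Lambda}\gamma+\gamma E\sum_t(12A^2+V_t).\tag{13}$$

*Proof.* Expanding $\|\theta_{t+1}-\theta^*\|^2$ in (8) and summing gives

$$\sum_t\langle D_t,\theta_t-\theta^*\rangle\le\frac2\beta+\frac\beta2\sum_t\|D_t\|^2.$$

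Under A1–A2, $h_c$ is convex and $h\le h_c\le h+\varepsilon$. Hence $Y_t-Y_t^*\le\langle\nabla h_c(\theta_t,X_t),\theta_t-\theta^*\rangle+\varepsilon$. Given the past and $X_t$, Lemma 3.1 shows that $D_t$ has mean $W_t\nabla h_c(\theta_t,X_t)$ and second moment at most $(1+2d/M)V_t+2W_t/\kappa$. Since $W_t\ge0$ and $\beta/\kappa=\varepsilon$, we obtain (11).

For (12), let $L_{t,j}=\sum_{k\le j}a_{t,k}$, which lies in $[-W_t,1]$. Hoeffding's lemma gives

$$\log\sum_j\pi_{t,j}e^{-\gamma L_{t,j}}\le-\gamma\langle\pi_t,L_t\rangle+\gamma^2(1+W_t)^2/8.$$

Summing over $t$ and using (9), we find for every $j$ that

$$\sum_t\big(\langle\pi_t,L_t\rangle-L_{t,j}\big)\le\frac{\log(K+1)}\gamma+\frac\gamma4\sum_t(1+V_t).$$

Now $\langle a_t,q_t\rangle=3\langle\pi_t,L_t\rangle$ and $\log(K+1)\le\Lambda$. Every nonincreasing $q\in[0,3]^K$ is a convex combination of the vectors $(3I\{k\le j\})_k$, $0\le j\le K$. This proves (12).

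For (13), note that $0\le R_{t,k}\le3$ if $I_{t,k}=0$, and $0\le R_{t,k}\le1/\alpha_k$ otherwise. Set

$$x_{t,k}=\gamma A\sqrt{\alpha_k}\,R_{t,k},\qquad\omega_k=3\gamma A/\sqrt{\alpha_k}.$$

By (6) and (7), $0\le x_{t,k}\le\omega_k\le1$. In the coordinates $\nu$, step (10) multiplies $\nu_k$ by $e^{x_{t,k}}$ and then takes a Bregman projection. Consequently, for every $\mu\in\tilde{\mathcal M}$,

$$\gamma\langle\mu-\mu_t,R_t\rangle\le B_\Psi(\mu,\mu_t)-B_\Psi(\mu,\mu_{t+1})+\sum_k\nu_k(\mu_t)\big(e^{x_{t,k}}-1-x_{t,k}\big).$$

Since $e^x-1-x\le x^2$ on $[0,1]$ and $R_{t,k}^2\le9+I_{t,k}/\alpha_k^2$, the last sum is at most $\gamma^2(9A+V_t)$. Also $-\Lambda\le\Psi\le0$, so $B_\Psi(\mu,\mu_1)\le\Psi(\mu)-\Psi(\mu_1)\le\Lambda$. Therefore

$$\max_{\mu\in\tilde{\mathcal M}}\sum_t\langle\mu,R_t\rangle\le\sum_t\langle\mu_t,R_t\rangle+\frac\Lambda\gamma+\gamma\sum_t(9A+V_t).\tag{14}$$

It remains to bound the left side from below. Let $E_t$ denote expectation given the history before iteration $t$. The inequality $e^{-x}\le1-x+x^2$ for $x\ge0$ gives $E_te^{-x_{t,k}}\le\exp(-(1-\omega_k)E_tx_{t,k})$. Thus

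$$\Xi=\max\Big\{0,\ \max_k\sum_t\big[(1-\omega_k)E_tx_{t,k}-x_{t,k}\big]\Big\}$$

satisfies $Ee^\Xi\le K+1$, and so $E\Xi\le\Lambda$.

By (1) and convexity in $\theta$, we have $\sum_tE_tR_{t,k}\ge Tf_k(\bar\theta)$, where $f_k(\theta)=\mathrm{CVaR}_{\alpha_k}(h(\theta,X))\in[0,1]$. Multiply the $k$th sum in the definition of $\Xi$ by $\nu_k(\mu)/\gamma$ and add over $k$. For all $\mu\in\tilde{\mathcal M}$ simultaneously, this gives

$$\sum_t\langle\mu,R_t\rangle\ge T\sum_k\mu_k(1-\omega_k)f_k(\bar\theta)-\frac\Xi\gamma\ge T\sum_k\mu_kf_k(\bar\theta)-3\gamma A^2T-\frac\Xi\gamma.$$

Maximizing over $\mu$ and combining with (14) proves (13). ■

We now choose the vector $q$ in (12) so that $V_t$ cancels. A second choice bounds the average weight, and hence the simulation effort.

**Lemma 4.2.** *Suppose that A1, A2 and (6) hold, with $\varepsilon\le1/12$. Then $E\tilde f(\bar\theta)-\tilde f(\theta^*)\le10\varepsilon$. The algorithm uses $T$ streams, evaluates each at most $m$ times, and makes at most $T+4d/\varepsilon^2$ evaluations on average.*

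*Proof.* Let $q_k^*=\inf\{q\ge0:P(Y_t^*>q)\le\alpha_k\}$. The vector $q^*$ is nonincreasing and lies in $[0,1]^K$, and $q_k^*$ attains the minimum in (1) at level $\alpha_k$. Put $R_{t,k}^*=q_k^*+(Y_t^*-q_k^*)_+/\alpha_k$. Since $\mu_t$ is independent of $X_t$, we have $E\langle\mu_t,R_t^*\rangle\le\tilde f(\theta^*)$. Since $(Y_t^*-q_k^*)_+\ge(Y_t^*-q_k^*)I_{t,k}$, we also have

$$\langle\mu_t,R_t-R_t^*\rangle\le\langle a_t,q_t-q^*\rangle+W_t(Y_t-Y_t^*).\tag{15}$$

For $\sigma\in[0,1]$, define the shifted curve

$$q_k^\sigma=q_k^*+\frac\varepsilon{A\sqrt{\alpha_k}}+\sigma.$$

It is nonincreasing, and by (6) it lies in $[0,3]^K$. The definitions of $a_t$ and $V_t$, together with (6), give

$$\langle a_t,q^\sigma-q^*\rangle\le\varepsilon-\frac\varepsilon{A^2}V_t+\sigma(1-W_t).\tag{16}$$

Substitute (15) into (13), and then apply (11), (16), and (12) with $q=q^\sigma$. With $\bar W=T^{-1}\sum_tEW_t$ and $\bar V=T^{-1}\sum_tEV_t$, the result is

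$$\begin{aligned}E\tilde f(\bar\theta)-\tilde f(\theta^*)\le{}&\frac{5\Lambda}{\gamma T}+\frac2{\beta T}+13\gamma A^2+\varepsilon+\sigma+(2\varepsilon-\sigma)\bar W\\&+\Big[2\gamma+\beta\Big(\frac12+\frac dM\Big)-\frac\varepsilon{A^2}\Big]\bar V.\end{aligned}$$

By (7), the coefficient of $\bar V$ is nonpositive, and the first four terms sum to at most $8\varepsilon$. Hence

$$0\le E\tilde f(\bar\theta)-\tilde f(\theta^*)\le8\varepsilon+\sigma+(2\varepsilon-\sigma)\bar W.$$

Taking $\sigma=2\varepsilon$ proves the error bound. Taking $\sigma=1$ gives $\bar W\le(1+8\varepsilon)/(1-2\varepsilon)\le2$. By Lemma 3.1, the expected number of perturbed evaluations is then at most $2\kappa dT\bar W\le4d/\varepsilon^2$. ■

This leads to our main result.

**Theorem 4.3.** *Let $\rho$ be a law-invariant coherent risk measure, $d\ge1$, $3\le m\le\infty$ and $0<\varepsilon\le1/2$. Suppose that $n'=n(\varepsilon/240)$ is finite. For models satisfying A1–A2, the following hold.*

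*(i) The number of evaluations satisfies*

$$N(\rho,d,m,\varepsilon)\le C\left[\frac d{\varepsilon^2}+n'\log^2\!\Big(\frac1\varepsilon\Big)\Big(\frac dm+\log\frac{\log n'}\varepsilon\Big)\right].$$

*(ii) For $\rho=\mathrm{CVaR}_\alpha$, we have $N(\rho,d,m,\varepsilon)\le C\varepsilon^{-2}\big(d+1/\alpha+d/(m\alpha)\big)$.*

*(iii) If path subgradients can also be requested, then an $\varepsilon$-optimal solution can be found with probability at least $0.9$ from $C\varepsilon^{-2}$ subgradients and $Cn'\log^2(1/\varepsilon)\log(\varepsilon^{-1}\log n')$ function values, in any dimension.*

*Proof.* Apply Lemmas 3.2 and 4.2 with $\varepsilon/240$ in place of $\varepsilon$. The expected optimality gap for $f$ is at most $12\varepsilon/240=\varepsilon/20$. Stop the algorithm if it would exceed 20 times the bound on its expected cost. By Markov's inequality, the total failure probability is at most $1/10$. Since $M\ge m/4$, (i) follows from (7).

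For (ii), omit Lemma 3.2 and take $K=1$ and $A=\alpha^{-1/2}$.

For (iii), replace $\Delta$ in (4) by a path subgradient and take $\ell=\min\{\kappa W,1\}$. The variance bound of Lemma 3.1 then holds with $d=M=1$, so the preceding proofs apply with these values. The expected number of subgradient calls is at most $\kappa T\bar W=O(\varepsilon^{-2})$. ■

### 4.2. Lower bounds

For $v\in\mathbb R^d$, let $P_v$ have density proportional to $\exp(-d\|b-v\|^2/2)$ on the ball $\|b\|\le4$, and let $\bar b_v$ be its mean. Take $\Theta$ to be the unit ball, and consider the model

$$h(\theta,X)=B\Big(\frac12+\frac{\langle b,\theta\rangle}8\Big),\qquad X=(B,b),\tag{17}$$

where $B\sim$ Bernoulli($p$) and $b\sim P_v$ are independent. This model satisfies A1–A2. We reveal $B$ when a stream is first evaluated, which can only help the algorithm. Call an evaluation *informative* if $B=1$ and the query point is outside the linear span of the earlier query points for that stream.

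We use the following consequence of the inequality of Brascamp and Lieb (1976). A Gaussian law with covariance $I/d$, restricted to a convex set, has variance at most $1/d$ in every unit direction. Applying this to the exponential tilts of $P_v$ gives

$$P_v\big(|\langle b-\bar b_v,\theta\rangle|>s\big)\le2e^{-ds^2/2},\qquad\|\theta\|\le1.\tag{18}$$

**Lemma 4.4.** *Let $0<\eta\le c_0$. Suppose that an algorithm with a finite budget returns $\hat\theta\in\Theta$ such that, for every $v$ in model (17),*

$$\|\bar b_v\|+\langle\bar b_v,\hat\theta\rangle\le\eta$$

*with probability at least $0.9$. Let $N_*$ be the supremum over $v$ of its expected number of informative evaluations. Then $N_*\ge c_0d/\eta^2$.*

*Proof.* We first compare $\bar b_v$ with $v$. By symmetry, $\bar b_v=\zeta_vv$ for a scalar $\zeta_v$. We claim that $\zeta_v\ge\zeta_0$ for $0<\|v\|\le1$, where $\zeta_0>0$ is absolute.

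The component of $b$ orthogonal to $v$ has mean zero and second moment at most 1. Its norm is therefore at most 2 with probability at least $3/4$. Given this component, the remaining coordinate is normal with location $t=\|v\|$ and variance $1/d$, restricted to a symmetric interval. On the event just described, the interval contains $[-3,3]$. The mean of the restricted normal vanishes at $t=0$, and its derivative in $t$ is $d$ times its variance. This derivative is always nonnegative. It is bounded below by an absolute constant when $t\le1$ and the interval contains $[-3,3]$, because the density is then at most $C\sqrt d$. The claim follows.

Next we bound the information in one evaluation. Let $N$ be the budget, so that we may assume only the first $N$ streams are used. Fix $v$, and let $S_t$ be the conditional expectation of $\sum_{i\le N}(b_i-\bar b_v)$ given the internal randomness and the first $t$ evaluations. This is a martingale with $S_0=0$.

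Given the history, the vectors $b_i$ are independent. Each has law $P_v$ conditioned on its projection onto the span of its query points. Its unobserved component is thus a Gaussian restricted to a centered ball in the orthogonal complement of that span. Uninformative evaluations leave $S_t$ unchanged.

For an informative evaluation at $\theta$, let $v_\perp$ and $\theta_\perp$ be the projections of $v$ and $\theta$ onto this complement. Both before and after the evaluation, the law of the unobserved component is invariant under every orthogonal map that fixes $v_\perp$ and $\theta_\perp$. The increment of $S_t$ therefore lies in their span. In each of these at most two dimensions, its conditional variance is at most $1/d$. It follows that $E_v\|S_N\|^2\le2N_*/d$.

The score of $P_v$ is $d(b-\bar b_v)$. Differentiating under the integral gives

$$\big|\operatorname{div}_vE_v\hat\theta\big|=d\,\big|E_v\langle\hat\theta,S_N\rangle\big|\le\sqrt{2dN_*}.$$

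Now draw $v$ from the centered normal law with covariance $\tau^2I/d$, where $\tau=10\eta/\zeta_0\le1/10$. Then $3\tau/4\le E\|v\|\le\tau$. Let $Q=\|v\|+\langle v,\hat\theta\rangle$. Gaussian integration by parts yields

$$EQ\ge\frac{3\tau}4-\tau^2\sqrt{2N_*/d}.$$

On the other hand, $0\le Q\le2\|v\|$, and $Q\le\eta/\zeta_0$ whenever $\|v\|\le1$ and the algorithm succeeds. Hence

$$EQ\le\frac\eta{\zeta_0}+2E\|v\|^2+0.2E\|v\|\le\frac\tau2.$$

Together, these bounds give $N_*\ge d/(32\tau^2)$. ■

**Theorem 4.5.** *There are absolute constants $c_0,C>0$ such that the following hold for every law-invariant coherent $\rho$ and $0<\varepsilon\le1/C$. Consider algorithms that find an $\varepsilon$-optimal solution with probability at least $0.9$ for all models satisfying A1–A2, in the worst case over $\Theta$.*

*(i) In every dimension, at least $c_0n(5\varepsilon)$ streams are required, even if each stream reveals its entire sample path.*

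*(ii) Suppose that $\rho$ is a CVaR, or that $d\ge2\varepsilon^{-2}\log(2n(\varepsilon))$. Then*

$$N(\rho,d,m,\varepsilon)\ge c_0\Big[\frac d{\varepsilon^2}+\Big(1+\frac dm\Big)n(C\varepsilon)\Big],$$

*and every preassigned algorithm requires $c_0\,d\,n(C\varepsilon)$ evaluations.*

*Proof.* (i) Take $p',p''$ from Lemma 2.1(ii), and let $a=(G(p')+G(p''))/2$. Let $\Theta$ be the segment from the origin to the first unit vector, with coordinate $s\in[0,1]$. Set $h=sB+(1-s)a$, where $B$ is Bernoulli with parameter $p'$ or $p''$. The objective is linear in $s$. Its slope is at most $-5\varepsilon/2$ in the first case and at least $5\varepsilon/2$ in the second. The two sets of $\varepsilon$-optimal solutions are disjoint, so the algorithm yields a test. Apply Lemma 2.1(ii) and take the supremum over $p$.

(ii) In model (17), compare $f$ with

$$f_0(\theta)=G(p)\big(1/2+\langle\bar b_v,\theta\rangle/8\big).$$

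If $\rho=\mathrm{CVaR}_\alpha$, take $p=\alpha$. Then $G(p)=1$ and $f=f_0$ on $\Theta$. Under the dimension condition, we may take any $p$. Coherence, (18) and (3) then give

$$|f(\theta)-f_0(\theta)|\le\rho\big(|\langle b-\bar b_v,\theta\rangle|/8\big)\le\varepsilon/8+G\big(2e^{-d\varepsilon^2/2}\big)\le2\varepsilon.$$

In both cases, an $\varepsilon$-optimal solution for $f$ is $5\varepsilon$-optimal for $f_0$. If $G(p)\ge C\varepsilon$, Lemma 4.4 applies with $\eta=40\varepsilon/G(p)$ and gives

$$N_*\ge c_0\,d\,G(p)^2/\varepsilon^2.$$

A budget of $N$ evaluations reaches at most $pN$ streams with $B=1$ on average. Each of these admits at most $\min\{m,d\}$ informative evaluations. Thus

$$N_*\le N\qquad\text{and}\qquad N_*\le pN\min\{m,d\}.$$

The first inequality gives the term $d/\varepsilon^2$, with $p=\alpha$ for CVaR and $p=1$ otherwise. The second gives the remaining term, with $p=\alpha$ for CVaR and the supremum over admissible $p$ otherwise. For a preassigned algorithm, the number of evaluations of a stream is independent of its value of $B$. Hence $N_*\le pN$, which proves the last claim. ■

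Since $n(\varepsilon)=1/(\alpha\varepsilon^2)$ for CVaR, Theorems 4.3 and 4.5 determine its complexity up to absolute constants.

**Corollary 4.6.** *Under A1–A2, uniformly in $d\ge1$, $0<\alpha\le1$, $3\le m\le\infty$ and $0<\varepsilon\le c_0$,*

$$N(\mathrm{CVaR}_\alpha,d,m,\varepsilon)\asymp\frac1{\varepsilon^2}\Big(d+\frac1\alpha+\frac d{m\alpha}\Big).$$

*Preassigned algorithms require $\Omega(d/(\alpha\varepsilon^2))$ evaluations.*

## 5. CVaR with nonconvex sample paths

Hu *et al.* (2025) impose convexity on the CVaR only, and they also allow maximization. In this section we drop A2 and let $f(\theta)=\mathrm{CVaR}_\alpha(h(\theta,X))$, with no limit on the reuse of streams. Write $f_r$ for the average of $f$ over balls of radius $r$.

Inequality (11) is no longer available, so we construct a nearly unbiased gradient directly. The weights come from randomized multilevel differences (Blanchet and Glynn, 2015; Levy *et al.*, 2020). Their total absolute mass has bounded mean, which keeps the cost of (4) additive.

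**Lemma 5.1.** *Suppose that A1 holds. For every $\theta$, $r>0$ and $0<\delta\le1/2$, there is an estimator $\hat D$ with*

$$\|E\hat D-\nabla f_r(\theta)\|\le7\delta,\qquad E\|\hat D\|^2\le C,$$

*that uses at most $C(d+\alpha^{-1}\log^2(1/\delta))$ evaluations on average.*

*Proof.* Set $s=\delta r/d$, $c=\alpha\delta s$, $L=\lceil2\log_2(1/\delta)\rceil$ and $n_j=2^j\lceil1/\alpha\rceil$. Draw $\theta'$ uniformly from the ball of radius $r$ around $\theta$.

For each $j=0,\dots,L$, draw an independent Poisson number of batches, with mean $L2^{-j}$, each containing $n_j$ new streams. Rank the streams of a batch by $h(\theta',X_i)+sU_i$, where the $U_i$ are independent and uniform on $[0,1]$. In a group of $k$ streams, the *tail weight* of the $i$th largest is $g(i/k)-g((i-1)/k)$, where $g(u)=\min\{u/\alpha,1\}$.

At level 0, let $w^{(0)}$ be the vector of tail weights of the batch. At level $j\ge1$, let $w^{(j)}$ be the tail weights of the batch minus one half of the tail weights computed separately within its two halves. Give stream $i$ the weight $W_i=2^jw_i^{(j)}/L$. Apply (4) at $\theta'$ to every stream, with $\kappa=1$ and $M=\infty$, and let $\hat D$ be the sum.

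We first bound the cost and the second moment. For $j\ge1$, let $a$ be the total tail weight that the full batch assigns to its first half. Within each half, both weightings fill the streams from the top with the same maximal weight $1/(\alpha n_j)$. Hence $\|w^{(j)}\|_1=2|a-1/2|$. The ranks of the first half form a uniformly random subset, so $Ea=1/2$ and $\operatorname{Var}a\le1/(4\alpha n_j)$. Thus $E\|w^{(j)}\|_1^2\le2^{-j}$, which also holds for $j=0$.

The compound Poisson sum $H=\sum_i|W_i|$ therefore satisfies

$$EH\le\sum_j2^{-j/2}\le C,\qquad\operatorname{Var}H\le(L+1)/L.$$

Lemma 3.1 gives $E\|\hat D\|^2\le EH^2+2EH\le C$. The expected cost is at most $L(L+1)\lceil1/\alpha\rceil+2d\,EH$.

To bound the bias, condition on $\theta'$. The level means telescope to the expected tail-weighted sum of $\nabla h_c(\theta',X_i)$ over one batch of size $n_L$. Let $Y=h(\theta',X)+sU$, and choose $q$ with $P(Y>q)=\alpha$. The $\ell_1$ distance between the tail weights and the weights $I\{Y_i>q\}/(\alpha n_L)$ is $|\sum_iI\{Y_i>q\}-\alpha n_L|/(\alpha n_L)$. Its mean is at most $(\alpha n_L)^{-1/2}\le\delta$. So the conditional mean of $\hat D$ is within $\delta$ of

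$$E\big[\nabla h_c(\theta',X)I\{Y>q\}\big]/\alpha.\tag{19}$$

The density of $Y$ is at most $1/s$. If we add to $Y$ a function of $X$ bounded in absolute value by $t$, its quantile moves by at most $t$. The tail indicator then changes with probability at most $4t/s$. In particular, replacing $h$ by $h_c$ in the definition of $Y$ changes (19) by at most $4c/(\alpha s)=4\delta$.

After this replacement, (19) is the gradient at $\theta'$ of $F(\vartheta)=\mathrm{CVaR}_\alpha(h_c(\vartheta,X)+sU)$. To see this, recall that $\mathrm{CVaR}_\alpha(Y)$ is the maximum of $E[ZY]$ over $0\le Z\le1/\alpha$ with $EZ=1$. The increment of $F$ between two points thus lies between the tail averages of the path increment, taken with the tail indicators of the two points. For points at distance $t$, these averages differ by at most $4t^2/(\alpha s)$. Dominated convergence gives the gradient formula.

Averaging over $\theta'$ shows that $E\hat D$ is within $5\delta$ of $\nabla F_r(\theta)$. Finally, $|F-f|\le c+s\le2s$, so the divergence theorem gives $\|\nabla F_r-\nabla f_r\|\le2sd/r=2\delta$. ■

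**Theorem 5.2.** *Suppose that A1 holds, and let $\Theta^+$ be the set of points within a known distance $r_0>0$ of $\Theta$.*

*(i) If $f$ is convex on $\Theta^+$ and $\varepsilon\le1/2$, a point with expected optimality gap at most $\varepsilon$ can be found with an expected number of evaluations at most*

$$C\varepsilon^{-2}\big(d+\alpha^{-1}\log^2(1/\varepsilon)\big).$$

*(ii) If $f$ is $\lambda$-strongly convex on $\Theta^+$ and $\lambda\varepsilon\le1/2$, its minimizer on $\Theta$ can be estimated with root mean squared error at most $\varepsilon$, with an expected number of evaluations at most*

$$C(\lambda\varepsilon)^{-2}\big(d+\alpha^{-1}\log^2(1/(\lambda\varepsilon))\big).$$

*The same bounds hold for maximizing a concave or strongly concave CVaR.*

*Proof.* Run projected stochastic gradient descent with the estimator of Lemma 5.1.

For (i), take $r=\min\{r_0,\varepsilon\}$, $\delta=\varepsilon$, and $T=\lceil\varepsilon^{-2}\rceil$ steps of size $T^{-1/2}$. The function $f_r$ is convex on $\Theta$ and within $r$ of $f$. The expansion used to prove (11) bounds the expected gap of the averaged iterate by $C(T^{-1/2}+\delta+r)\le C\varepsilon$.

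For (ii), take $r=\min\{r_0,\lambda\varepsilon^2\}$, $\delta=\lambda\varepsilon$ and step sizes $\beta_t=2/(\lambda(t+1))$. The minimizers of $f_r$ and $f$ are within $2\varepsilon$ of each other. The mean squared distance $e_t$ from the iterate to the minimizer of $f_r$ satisfies

$$e_{t+1}\le(1-\lambda\beta_t)e_t+49\beta_t\delta^2/\lambda+C\beta_t^2.$$

Induction gives $e_t\le C(t^{-1}+\delta^2)/\lambda^2$ for $t\ge2$. This is at most $C\varepsilon^2$ after $\lceil(\lambda\varepsilon)^{-2}\rceil$ steps.

Rescaling $\varepsilon$ by an absolute constant completes both parts. For maximization, reverse the sign of the estimator. ■

With $p=\alpha$, the CVaR of model (17) is affine on the unit ball. Restricting $\Theta$ to the ball of radius $1/2$ changes only constants in the proof of Theorem 4.5. Part (i) is therefore optimal up to the squared logarithm, for minimization and for maximization.

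For fixed $d$, $\alpha$ and $\lambda$, part (ii) gives a solution error of $O(k^{-1/2}\log k)$ from $k$ expected evaluations. Compared with the $O(k^{-2/7})$ bound of Hu *et al.* (2025), it requires CRN and Lipschitz paths, but no density or smoothness of the output distribution.

## 6. Conclusions

For bounded, convex, Lipschitz simulation models with reusable streams, any law-invariant coherent risk measure can be minimized at the cost of optimizing a mean plus, up to logarithms, the cost of estimating one risk value to comparable accuracy. For CVaR, we have found the exact order in the dimension, the tail probability, the accuracy and the number of evaluations allowed per stream. Attaining the additive CVaR bound requires looking at a stream before deciding how much effort to spend on it.

For general risk measures, our bounds differ by logarithmic factors and by a constant rescaling of $\varepsilon$. The rescaling matters when $n(\varepsilon)$ grows faster than a power of $1/\varepsilon$. The dimension-dependent terms are shown to be necessary only in high dimension, and we do not know whether they can be reduced otherwise. Our results count exact evaluations and do not cover discontinuous sample paths. The constants have not been optimized, and the algorithms have not been tested numerically.
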